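\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\bk}{{\boldsymbol{k}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\esssup}{\operatorname{ess\,sup}}
\newcommand{\essinf}{\operatorname{ess\,inf}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\as}{\stackrel{\mathrm{a.s.}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

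\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Sharp limit theorems for Aumann extensions of two-variable means
of bounded i.i.d.\ random variables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Every continuous, symmetric, strictly increasing two-variable mean $M$ has a canonical extension to $n$ variables, going back to G.~Aumann. We find sharp conditions for this extension to obey the strong law of large numbers on compactly supported independent identically distributed (i.i.d.) samples. For a nondecreasing slowly varying function $\ell$, the strong law holds for all such means with $M(x,y)=\frac{x+y}{2}+O((x-y)^2\ell(1/|x-y|))$ if and only if $\sum_n 1/(n\ell(n))=\infty$. For homogeneous $C^1$ means with positive partial derivatives, we obtain an exact integral test on the modulus of continuity of the derivative at the diagonal, with threshold near $\exp(-2\sqrt{\ln(1/t)})$. Beyond this threshold the extension of a generic mean oscillates between the two ends of the support. We also prove a central limit theorem when $\ell$ is constant (the limit may be degenerate), and a nondegenerate one for the homogeneous means above when the modulus is $O(t^\alpha)$ with $\alpha>1/2$. The latter fails for $\alpha=1/2$.
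\end{abstract}

\section{Introduction}

Limit theorems for means of real i.i.d.\ random variables are usually proved class by class. De Carvalho \cite{Car} treated quasi arithmetic means, Barczy and Burai \cite{BarBur} treated Bajraktarevi\'c and Cauchy quotient means, and Barczy and P\'ales \cite{BarPal} treated deviation means. In each case the mean is expressed, explicitly or implicitly, through sums of independent terms, and it inherits its limit theorems from those sums.

Barczy and Burai start from the axioms of Kolmogorov and Nagumo and show that their means do not satisfy them in general. This suggests asking how much of the axioms the limit theorems need. We weaken the most restrictive axiom to an invariance equation. The two-variable mean then becomes arbitrary, and no representation through sums is available. We show that the law of large numbers can fail even for continuously differentiable means, and we determine how much regularity at the diagonal restores it. The answers for general and for homogeneous means are very different.

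We write $\NN$ for the positive integers, $\DD^2$ for the variance, and $\as$, $\stoch$, $\distr$ for the three usual modes of convergence. For $x\in\RR^n$, let $\overline x$ be the arithmetic mean of the coordinates, let $\osc(x):=\max_i x_i-\min_i x_i$, and let $x^{(j)}$ be $x$ with its $j$th coordinate deleted.

\begin{Def}[Admissible mean]
Let $I$ be a nondegenerate interval. A function $M:I^2\to I$ is an admissible mean on $I$ if it is continuous, symmetric, strictly increasing in each variable, and $M(x,x)=x$ for $x\in I$.
\end{Def}

Kolmogorov \cite{Kol} and Nagumo \cite{Nag} imposed these requirements for every number of variables. They added the axiom that a block of variables may be replaced by copies of its own mean, and they proved that only the quasi arithmetic means $g^{-1}(\frac1n\sum_{i=1}^n g(x_i))$ remain. For these means, the mean of $n$ numbers equals the mean of their $n$ leave-one-out means. This weaker property puts no restriction on the two-variable mean, but it still determines all the others.

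\begin{Thm}[Aumann extension]\label{Thm_Aumann}
Let $M$ be an admissible mean on $I$. There is a unique sequence of functions $M_n:I^n\to I$, $n\in\NN$, such that $\min\leq M_n\leq\max$, $M_2=M$ and, for $n\geq2$,
\begin{equation}\label{inv}
 M_n(x)=M_n(\beta_n(x)),\qquad\text{where}\quad
 \beta_n(x):=\big(M_{n-1}(x^{(1)}),\ldots,M_{n-1}(x^{(n)})\big).
\end{equation}
Each $M_n$ is continuous, symmetric and nondecreasing in each variable. For $n\geq3$, every coordinate of the iterate $\beta_n^k(x)$ tends to $M_n(x)$ as $k\to\infty$.
\end{Thm}

The construction is due to Aumann \cite{Aum} and was developed by Horwitz \cite{Hor} and by Lawson and Lim \cite{LawLim}. For the statement above, see Pasteczka \cite[Propositions 2.1, 3.2 and 4.1]{Pas}.

\begin{Rem}\label{Rem_basic}
The following facts pass through the iteration, see also \cite[Section 4]{Pas}. If $M\leq M'$ on $I_0^2$ for a subinterval $I_0$, then $M_n\leq M'_n$ on $I_0^n$. The extension commutes with continuous strictly monotone changes of variable, and the arithmetic mean extends to the arithmetic mean. If $M$ is convex, or translative (that is, $M(x+t,y+t)=M(x,y)+t$), then so is $M_n$.
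\proofend
\end{Rem}

\begin{Def}[Profile, modulus]
A profile is a continuous function $h:[0,\infty)\to(-1,1)$ with $h(0)=0$. A modulus is a nondecreasing profile. The homogeneous mean with profile $h$ is
\[
 H^h(x,y):=\sqrt{xy}\,\exp\bigg(\frac12\int_0^{|\ln(x/y)|}h(t)\,\dd t\bigg),\qquad x,y>0.
\]
\end{Def}

The means $H^h$ are exactly the homogeneous admissible $C^1$ means on $(0,\infty)$ with positive partial derivatives. The profile of such a mean $M$ is the derivative of $t\mapsto2\ln M(\ee^{t/2},\ee^{-t/2})$.

The closest earlier limit theorems known to us concern the same construction applied to the midpoint map of a nonpositively curved space. Es-Sahib and Heinich \cite{EsHei} proved a strong law there by a martingale argument, and Navas \cite{Nav} proved an ergodic theorem for the resulting barycenter. The matrix geometric mean of Ando, Li and Mathias \cite{ALM} is a special case, and P\'alfia \cite{Pal} proved that the iteration converges for other matrix means. Nonpositive curvature makes the $n$-variable mean $1/n$-Lipschitz in each variable. For an admissible mean no bound of this order need hold. We are not aware of earlier limit theorems for Aumann extensions of general means on an interval.

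Our results are stated in Section \ref{Sec_results} and proved in Section \ref{Sec_proofs}. Appendix \ref{App_tools} lists the published tools that we use, and Appendix \ref{App_lin} proves a criterion for asymptotic linearity.

\section{Results}\label{Sec_results}

Throughout, $(\xi_n)_{n\in\NN}$ is an i.i.d.\ sequence whose law is \emph{nondegenerate and supported in a compact subinterval} of the interval on which $M$ is defined, and
\[
 X_n:=M_n(\xi_1,\ldots,\xi_n),\qquad n\in\NN.
\]
We begin with homogeneous means. For a modulus $\omega$, put
\[
 J(\omega):=\int_1^\infty\omega(\ee^{-t})\,\frac{\ee^{2\sqrt t}}{t^{3/4}}\,\dd t.
\]

\begin{Thm}\label{Thm_hom}
Let $\omega$ be a modulus, let $h$ be a profile, and let $M=H^h$.
\begin{itemize}
\item[(i)] If $J(\omega)<\infty$ and $|h|\leq\omega$, then $X_n\as\theta$ for a constant $\theta$ with $\essinf\xi_1<\theta<\esssup\xi_1$. Moreover, $n\DD^2(X_n)$ is bounded away from $0$ and $\infty$.
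\item[(ii)] If $J(\omega)=\infty$ and $h\geq\omega$, then $X_n\as\esssup\xi_1$.
\item[(iii)] If $J(\omega)=\infty$, then the space of profiles with $|h|\leq\omega$, with the uniform metric, has a dense $G_\delta$ subset such that, for every $h$ in it and every sequence $(\xi_n)_{n\in\NN}$ as above,
\[
 \liminf_{n\to\infty}X_n=\essinf\xi_1,\qquad \limsup_{n\to\infty}X_n=\esssup\xi_1\qquad\text{a.s.}
\]
\end{itemize}
In particular, the strong law of large numbers holds for all $H^h$ with $|h|\leq\omega$ if and only if $J(\omega)<\infty$.
\end{Thm}

For example, let $h$ be a modulus equal to $\exp(-2\sqrt{\ln(1/t)})(\ln(1/t))^{-b}$ near $0$. Then $X_n$ has an interior limit if $b>1/4$, and it tends to the top of the support if $b\leq1/4$. The kernel in $J$ comes from number theory. For the arithmetic mean, $\beta_{k+1}$ divides differences by $k$. When \eqref{inv} is unfolded, the scale $1/m$ therefore appears once for each unordered factorization of $m$.

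Without homogeneity, much closer contact with the arithmetic mean is needed. In the positive part of the next theorem no differentiability is assumed.

\begin{Thm}\label{Thm_gen}
Let $\ell:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing, with $\ell(2t)/\ell(t)\to1$ as $t\to\infty$. Consider admissible means $M$ on a compact interval $I$ such that, for some $C>0$,
\begin{equation}\label{cond}
 \Big|M(x,y)-\frac{x+y}{2}\Big|\leq C(x-y)^2\,\ell\Big(\frac1{|x-y|}\Big),\qquad x,y\in I,\ x\ne y.
\end{equation}
\begin{itemize}
\item[(i)] If $\sum_{n=1}^\infty\frac1{n\ell(n)}=\infty$, then, for every such mean, $X_n\as\theta$ for a constant $\theta$.
\item[(ii)] If $\sum_{n=1}^\infty\frac1{n\ell(n)}<\infty$, then there is such a mean on $[-1,1]$, of class $C^1$ and with positive partial derivatives, and there is $c>0$, such that for all large $n$ and all $x\in\{-1,1\}^n$,
\[
 M_n(x)\geq c\quad\text{if \ }\overline x>0,\qquad M_n(x)\leq-c\quad\text{if \ }\overline x<0.
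\]
Hence, for symmetric random signs, $X_n$ does not converge to a constant even in probability.
\end{itemize}
\end{Thm}

Thus an error of order $d^2\ln(1/d)$, where $d=|x-y|$, is harmless, while an error of order $d^2\ln^2(1/d)$ can turn the extension into a majority vote. Our last theorem describes the fluctuations.

\begin{Thm}\label{Thm_CLT}
Suppose that one of the following conditions holds:
\begin{itemize}
\item[(i)] $M$ is an admissible mean on a compact interval satisfying \eqref{cond} with $\ell\equiv1$;
\item[(ii)] $M=H^h$, where $h(t)=O(t^\alpha)$ as $t\downarrow0$ for some $\alpha>1/2$.
\end{itemize}
Let $\theta$ be the almost sure limit of $X_n$. Then there is a measurable function $\varphi$ with $\EE\varphi(\xi_1)=0$ and $\sigma^2:=\EE\varphi(\xi_1)^2<\infty$ such that
\begin{equation}\label{clt}
 \sqrt n\Big(X_n-\theta-\frac1n\sum_{i=1}^n\varphi(\xi_i)\Big)\stoch0,\qquad
 \sqrt n(X_n-\theta)\distr\cN(0,\sigma^2).
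\end{equation}
In case (ii) we have $\sigma^2>0$. On the other hand, if $M=H^h$ with $h(t)=\min(\sqrt t,1/2)$, then $\sqrt n(X_n-\theta)$ never converges to a centered normal law.
\end{Thm}

\begin{Rem}
Case (i) contains every admissible mean with a Lipschitz gradient, because both partial derivatives equal $1/2$ on the diagonal. Case (ii) contains the logarithmic mean and Gauss's arithmetic--geometric mean.

Compact support cannot be replaced by a moment condition that serves all smooth means. Indeed, if $\xi_1\geq0$ is unbounded, then some smooth generator $g$ with $g'>0$ has $\EE g(\xi_1)=\infty$, and its quasi arithmetic means tend to infinity.

We do not have closed formulas for $\theta$ and $\sigma^2$, and we do not claim that $\sigma^2>0$ in case (i). Barczy and Burai \cite{BarBur} needed a centering depending on $n$ for the multiplicative Cauchy quotient means. We leave open whether such a centering gives a normal limit throughout the range $J(\omega)<\infty$.
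\proofend
\end{Rem}

\section{Proofs}\label{Sec_proofs}

The positive constants $C$ and $c$ may change from line to line. They never depend on the number of variables. For $n\geq2$, put
\[
 Y_n:=\beta_n(\xi_1,\ldots,\xi_n),\qquad D_n:=X_n-\overline{Y_n}=M_n(Y_n)-\overline{Y_n}.
\]
The coordinate $Y_{n,i}$ does not involve $\xi_i$ and has the law of $X_{n-1}$. Hence $\EE D_n=\EE X_n-\EE X_{n-1}$.

For a profile $h$, define a translative admissible mean on $\RR$ by
\[
 A^h(x,y):=\frac{x+y}2+\frac12F(|x-y|),\qquad F(t):=\int_0^th(s)\,\dd s.
\]
Then $H^h_n(\ee^{x_1},\ldots,\ee^{x_n})=\exp A^h_n(x)$. The exponential function is smooth and bi-Lipschitz on compact intervals. So it suffices to prove the assertions about $H^h$ for $A^h$ and bounded real random variables.

If $h\geq0$, then $A_n^h(x)=A_n^h(\beta_n(x))\geq\overline{\beta_n(x)}$. By induction, $A_n^h(x)$ is at least the average of the numbers $A^h(x_i,x_j)$, $i<j$. That is,
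\begin{equation}\label{pair}
 A_n^h(x)\geq\overline x+\frac1{n(n-1)}\sum_{i<j}F(|x_i-x_j|)\qquad\text{if \ }h\geq0.
\end{equation}

We also need some notation for factorizations. For $n\geq2$, let $\cK_n$ be the set of finite integer sequences $\bk=(k_1,\ldots,k_l)$ with $n>k_1\geq\cdots\geq k_l\geq2$, and put $|\bk|:=k_1\cdots k_l$. The empty sequence is included, with product $1$. Let $f(m)$ be the number of $\bk\in\bigcup_n\cK_n$ with $|\bk|=m$. For a modulus $\omega$, define
\begin{align*}
 \omega_n(r)&:=\sum_{\bk\in\cK_n}\frac{\omega(r/|\bk|)}{|\bk|},&
 \Omega(r)&:=\sum_{m=1}^\infty\frac{f(m)}m\,\omega\Big(\frac rm\Big),\\
 S_n(x)&:=\sum_{\bk\in\cK_n,\ |\bk|\leq x}\frac1{|\bk|},&
 S(x)&:=\sum_{m\leq x}\frac{f(m)}m.
\end{align*}
Since $\sum_{\bk\in\cK_n}1/|\bk|=\prod_{k=2}^{n-1}(1-1/k)^{-1}=n-1$, we have $\omega_n\leq n\sup\omega$. Sorting the sequences by their first term gives, for $N\geq2$,
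\begin{equation}\label{first}
 \Omega(r)=\omega_N(r)+\sum_{k\geq N}\frac1k\,\omega_{k+1}\Big(\frac rk\Big),\qquad
 \sum_{k\geq2}\frac1k\,S_{k+1}\Big(\frac xk\Big)\leq S(x).
\end{equation}
Oppenheim's formula (Theorem \ref{Thm_Opp}) and partial summation give
\begin{equation}\label{Sasym}
 c\,\ee^{2\sqrt T}(1+T)^{-1/4}\leq S(\ee^T)\leq C\ee^{2\sqrt T}(1+T)^{-1/4},\qquad T\geq0.
\end{equation}
We have $\omega_n(r)=\int S_n(r/t)\,\dd\omega(t)$ and $\Omega(r)=\int S(r/t)\,\dd\omega(t)$. For fixed $r>0$ and $t\downarrow0$, the value $S(r/t)$ is comparable with $\int_1^{\ln(1/t)}\ee^{2\sqrt s}s^{-3/4}\,\dd s$. By Fubini's theorem, for every $r>0$,
\begin{equation}\label{equiv}
 \Omega(r)<\infty\quad\Longleftrightarrow\quad J(\omega)<\infty.
\end{equation}
In that case $\Omega(r)\to0$ as $r\downarrow0$, by dominated convergence. Note also that $\sum_mf(m)m^{-s}=\prod_{k\geq2}(1-k^{-s})^{-1}<\infty$ for $s>1$.

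In the next five lemmas, $M=A^h$.

\begin{Lem}\label{Lem_rec}
Each $M_n$ is $C^1$, and its partial derivatives are positive with sum $1$. Let $a_n(r)$ and $b_n(r)$ be their minimum and maximum on $\{\osc\leq r\}$, and put
\[
 \delta_n(r):=\max\big(nb_n(r)-1,\,1-na_n(r)\big).
\]
Let $k\geq2$. If $x\in\RR^{k+1}$, $\osc(x)\leq r$ and $y=\beta_{k+1}(x)$, then
\begin{equation}\label{gaps}
 a_k(r)|x_i-x_j|\leq|y_i-y_j|\leq b_k(r)|x_i-x_j|.
\end{equation}
Moreover, with $r':=rb_k(r)$,
\begin{gather}
 b_{k+1}(r)\leq b_k(r)\big(1-a_{k+1}(r')\big),\qquad
 a_{k+1}(r)\geq a_k(r)\big(1-b_{k+1}(r')\big),\label{rec1}\\
 \frac{(k+1)b_{k+1}(r)}{kb_k(r)}\leq1+\frac{\delta_{k+1}(r')}k,\qquad
 \frac{(k+1)a_{k+1}(r)}{ka_k(r)}\geq1-\frac{\delta_{k+1}(r')}k.\label{rec2}
\end{gather}
\end{Lem}

\noindent{\bf Proof.}
The partial derivatives of $M_2$ are $(1\pm h(|x-y|))/2$. Let $n\geq3$, and assume the first assertion for $n-1$. The set $\{\osc\leq r\}$ is invariant under $\beta_n$ and compact modulo translations. On it, the Jacobian of $\beta_n$ is a stochastic matrix whose off-diagonal entries are at least some $a>0$. A product of two such matrices has all entries at least $a^2$, so it shrinks the oscillation of any column vector by the factor $1-a^2$ or better. Multiplication by a stochastic matrix keeps the entries of a column within their previous range. Hence the Jacobians of $\beta_n^k$ converge uniformly on this set to stochastic matrices with entries at least $a^2$. This proves the first assertion.

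Up to order, $x^{(i)}$ and $x^{(j)}$ differ in one entry, which gives \eqref{gaps}. Differentiating \eqref{inv}, we get
\[
 \partial_iM_{k+1}(x)=\sum_{j\ne i}\partial_jM_{k+1}(y)\,\frac{\partial}{\partial x_i}M_k(x^{(j)}).
\]
The weights on the right have sum $1-\partial_iM_{k+1}(y)$, and $\osc(y)\leq r'$. This gives \eqref{rec1}, which implies \eqref{rec2}.
\proofend

For $\bk=(k_1,\ldots,k_l)$ and $r>0$, set $r_0:=r$ and $r_i:=r_{i-1}b_{k_i}(r_{i-1})$, and write $r^+_\bk:=r_l$. Define $r^-_\bk$ in the same way, with $a$ in place of $b$.

\begin{Lem}\label{Lem_local}
Suppose that $|h|\leq\omega$, $\rho>0$ and $\Omega(8\rho)\leq1/12$. Then, for $n\geq2$, $0<r\leq\rho$ and $\bk\in\cK_n$,
\[
 \delta_n(r)\leq2\omega_n(2r),\qquad \frac r{2|\bk|}\leq r_\bk^\pm\leq\frac{2r}{|\bk|}.
\]
\end{Lem}

\noindent{\bf Proof.}
We use induction on $n$. The case $n=2$ follows from $\delta_2\leq\omega$. Assume the first bound for all indices smaller than $n$. Fix $\bk\in\cK_n$ and either of the two sequences $(r_i)$, and put $P_i:=k_1\cdots k_i$, $P_0:=1$.

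We show by induction on $i$ that $r/2\leq P_ir_i\leq2r$. If this holds for the indices below $i$, then
\[
 \sum_{j=1}^i\delta_{k_j}(r_{j-1})\leq2\sum_{j=1}^i\omega_{k_j}(4\rho/P_{j-1}).
\]
The first term of the last sum is at most $\Omega(8\rho)$. For $j\geq2$, the number $P:=P_{j-1}$ is at least $k_j$, so
\[
 \omega_{k_j}(4\rho/P)\leq2\sum_{k=P}^{2P-1}\frac1k\,\omega_{k+1}(8\rho/k).
\]
These ranges of $k$ are disjoint for different $j$, because $P_j\geq2P_{j-1}$. By \eqref{first}, we get $\sum_{j\leq i}\delta_{k_j}(r_{j-1})\leq6\Omega(8\rho)\leq1/2$. The ratio $P_ir_i/r$ lies between the two products $\prod_{j\leq i}(1\pm\delta_{k_j}(r_{j-1}))$, hence in $[1/2,2]$. This proves the bounds on $r^\pm_\bk$.

Put $\gamma_k(r):=r\delta_k(r)$. By \eqref{rec2} and $a_k\leq b_k$,
\[
 \gamma_{k+1}(r)\leq\gamma_k(r)+\gamma_{k+1}(rb_k(r)).
\]
Apply this inequality repeatedly to its last term. The remainder tends to $0$, since $b_k\leq b_2(r)<1$ on $[0,r]$ and $\delta_{k+1}\leq k$. Doing so for $k=n-1,\ldots,2$ in turn, we obtain
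\[
 \gamma_n(r)\leq\sum_{\bk\in\cK_n}\gamma_2(r^+_\bk)
 \leq\sum_{\bk\in\cK_n}\frac{2r}{|\bk|}\,\omega\Big(\frac{2r}{|\bk|}\Big)=2r\,\omega_n(2r).
\]
This completes the induction.
\proofend

The next lemma removes the restriction to short intervals.

\begin{Lem}\label{Lem_global}
Suppose that $|h|\leq\omega$ and $J(\omega)<\infty$. For every $R>0$ there are $\kappa\in(0,1)$ and $C>0$ such that
\[
 \frac\kappa n\leq a_n(R)\leq b_n(R)\leq\frac Cn\quad(n\in\NN),\qquad
 \sum_{k\geq2}\frac{\delta_{k+1}(Rb_k(R))}k<\infty.
\]
\end{Lem}

\noindent{\bf Proof.}
Put $q:=b_2(R)<1$, and choose $\rho$ as in Lemma \ref{Lem_local}. Then $na_n(\rho)\geq5/6$. We show that, for $r\leq R$, the condition $\inf_nna_n(qr)>0$ implies all the assertions with $r$ in place of $R$. Finitely many applications then prove the lemma.

By \eqref{rec1}, $b_{k+1}(r)\leq b_k(r)(1-a_{k+1}(qr))$, so $b_k(r)\to0$. For large $k$, Lemma \ref{Lem_local} therefore gives
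\[
 \eps_k:=\delta_{k+1}(rb_k(r))\leq2\omega_{k+1}(2rb_k(r))\leq2\Omega(2rb_k(r))\to0.
\]
Thus $L(N):=\sum_{2\leq k\leq N}\eps_k/k$, defined for real $N$, is $o(\ln N)$. By \eqref{rec2}, it is enough to prove that $L$ is bounded. The same inequality gives $2rb_k(r)\leq u_k:=4r\ee^{L(k)}/k$. Choose $k_0\geq\ee^4$ such that $u_k\leq\min(\rho,k^{-1/2})$ for $k\geq k_0$. Then
\[
 L(N)\leq L(k_0)+2\int\sum_{k_0\leq k\leq N}\frac1k\,S_{k+1}(u_k/t)\,\dd\omega(t).
\]
Only $t=\ee^{-T}$ with $T\geq2$ contributes. Split the sum at $K=K(T):=\exp(3\sqrt T\ln T)$, and write $N\wedge K:=\min(N,K)$. We use \eqref{first}, \eqref{Sasym} and the inequality $2\sqrt{T+v}\leq2\sqrt T+v/\sqrt T$ for $v\geq-T$. The terms with $k\leq K$ have sum at most
\[
 S\big(4r\ee^{T+L(N\wedge K)}\big)\leq CS(\ee^T)\exp\big(L(N\wedge K)/\sqrt T\big).
\]
The terms with $k>\ee^{2T}$ vanish. So the terms with $k>K$ have sum at most
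\[
 2T\,S(\ee^TK^{-1/2})\leq CT\ee^{2\sqrt T}T^{-3/2}\leq CS(\ee^T).
\]
Since $\int S(1/t)\,\dd\omega(t)=\Omega(1)<\infty$, it follows that
\begin{equation}\label{boot}
 L(N)\leq C\sup_{T\geq2}\exp\big(L(N\wedge K(T))/\sqrt T\big).
\end{equation}

We apply \eqref{boot} twice. For $N\geq3$, the cases $T\geq(\ln N)^2$ and $T<(\ln N)^2$ show that
\[
 \ln(N\wedge K(T))/\sqrt T\leq\max(1,6\ln\ln N).
\]
Inserting $L(N)\leq C+\frac1{12}\ln N$ into \eqref{boot} thus gives $L(N)\leq C\sqrt{\ln N}$. This bound implies $\sup_{T\geq2}L(K(T))/\sqrt T<\infty$. By \eqref{boot} again, $L$ is bounded.
\proofend

We turn to the divergent case. Let $W_n(j,r)$ be the value of $M_n$ at a vector with $j$ coordinates equal to $r\geq0$ and $n-j$ coordinates equal to $0$. For $0<j<n$, equation \eqref{inv} reads
\begin{equation}\label{twopoint}
 W_n(j,r)=W_{n-1}(j-1,r)+W_n\big(n-j,\;W_{n-1}(j,r)-W_{n-1}(j-1,r)\big).
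\end{equation}
When $h=\omega$ is a modulus, put
\[
 \Gamma_n^\omega(r):=\min_{0<j<n}\frac{n(n-1)}{j(n-j)}\Big(W_n(j,r)-\frac{jr}n\Big).
\]
In this case $M_n$ is convex and $M_n(x)\geq\overline x$. Hence $\Gamma^\omega_n\geq0$, and $\Gamma_n^\omega(r)/r$ is nondecreasing in $r$. Also, $\Gamma_n^\omega$ is nondecreasing in $\omega$.

\begin{Lem}\label{Lem_gain}
If $J(\omega)=\infty$, then $\sum_{n\geq2}\Gamma_n^\omega(\eta/n)=\infty$ for every $\eta>0$.
\end{Lem}

\noindent{\bf Proof.}
First let $h=\omega$ be any modulus. The increment in \eqref{twopoint} is at least $ra_{n-1}(r)$, so
\[
 W_n(j,r)\geq\frac jnW_{n-1}(j-1,r)+\frac{n-j}nW_{n-1}(j,r)+\frac{j(n-j)}{n(n-1)}\Gamma_n^\omega(ra_{n-1}(r)).
\]
For $n\geq3$, insert $W_{n-1}(i,r)\geq\frac{ir}{n-1}+\frac{i(n-1-i)}{(n-1)(n-2)}\Gamma_{n-1}^\omega(r)$. This gives
\[
 \Gamma_n^\omega(r)\geq\Gamma_{n-1}^\omega(r)+\Gamma_n^\omega(ra_{n-1}(r)).
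\]
Iterating, we get $\Gamma_n^\omega(r)\geq\sum_{\bk\in\cK_n}\Gamma_2^\omega(r^-_\bk)$. Here $\Gamma^\omega_2(t)=F(t)\geq\frac t2\omega(\frac t2)$. By Lemma \ref{Lem_local},
\begin{equation}\label{gain}
 \Gamma_n^\omega(r)\geq\frac r4\,\omega_n\Big(\frac r4\Big)\qquad\text{if \ }r\leq\rho\text{ \ and \ }\Omega(8\rho)\leq\frac1{12}.
\end{equation}

Now let $J(\omega)=\infty$ and $\rho:=\eta/64$. For small $\tau>0$, let $\widetilde\omega:=\vartheta\cdot(\omega-\omega(\tau))^+$, where $\vartheta>0$ is chosen so that the associated sum satisfies $\widetilde\Omega(\eta/8)=1/12$. This sum has finitely many nonzero terms. By \eqref{equiv} and monotone convergence, $\vartheta\to0$ as $\tau\downarrow0$. In particular, $\widetilde\omega\leq\omega$ for small $\tau$. For $N\geq64$, \eqref{gain} and \eqref{first} give
\[
 \sum_{n>N}\Gamma_n^\omega(\eta/n)\geq\sum_{k\geq N}\frac\eta{8k}\,\widetilde\omega_{k+1}\Big(\frac\eta{8k}\Big)
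 \geq\frac\eta8\Big(\frac1{12}-N\vartheta\Big).
\]
Letting $\tau\downarrow0$, we see that every tail of the series is at least $\eta/96$.
\proofend

\begin{Lem}\label{Lem_collapse}
Let $R,r>0$, let $J(\omega)=\infty$, and suppose that $h\geq\omega$ on $[0,r]$. Suppose that, for some $N\in\NN$, all increments $W_N(j,R)-W_N(j-1,R)$ are at most $r$. Then $W_n(\lfloor un\rfloor,R)\to R$ for every $u\in(0,1]$.
\end{Lem}

\noindent{\bf Proof.}
Write $W_n(j):=W_n(j,R)$ and $d_n(j):=W_n(j)-W_n(j-1)$. Raising one coordinate of $x\in\{0,R\}^n$ from $0$ to $R$ raises each coordinate of $\beta_n(x)$ by at most $\max_jd_{n-1}(j)$. As $M_n$ is monotone and translative, $\max_jd_n(j)$ is nonincreasing in $n$. It is thus at most $r$ for $n\geq N$.

We have $M_n\geq A_n^\omega$ on $[0,r]^n$. So, for $n>N$, \eqref{twopoint} gives
\begin{equation}\label{drift}
 W_n(j)\geq\frac jnW_{n-1}(j-1)+\frac{n-j}nW_{n-1}(j)+\frac{j(n-j)}{n(n-1)}\Gamma_n^\omega(d_{n-1}(j)).
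\end{equation}
This also holds for $j=0,n$, if terms with zero coefficient are omitted. Dropping the last term, we get $W_n(j)\geq R\binom jN/\binom nN$ by induction on $n\geq N$. Summing \eqref{drift} over $j$, we see that $\mu_n:=\frac1{n+1}\sum_{j=0}^nW_n(j)$ satisfies
\begin{equation}\label{mu}
 \mu_n-\mu_{n-1}\geq\frac1{n+1}\sum_{j=1}^{n-1}\frac{j(n-j)}{n(n-1)}\Gamma_n^\omega(d_{n-1}(j)),\qquad n>N.
\end{equation}
Thus $\mu_n$ has a limit $\mu\leq R$.

Suppose that $\mu<R$. For $v\in(0,1/2)$, put $j_1:=\lceil vn\rceil$ and $j_2:=\lfloor(1-v)n\rfloor$. Monotonicity in $j$ and the binomial lower bound give
\[
 \limsup_{n\to\infty}W_{n-1}(j_1)\leq\frac\mu{1-v},\qquad
 \liminf_{n\to\infty}W_{n-1}(j_2)\geq R(1-v)^N.
\]
So we can fix $v$ and $\eta>0$ such that $\sum_{j_1<j\leq j_2}d_{n-1}(j)\geq2\eta$ for large $n$. For $d\geq0$ and $s>0$ we have $\Gamma_n^\omega(d)\geq(d/s-1)\Gamma_n^\omega(s)$. Use this with $s=\eta/n$ for the terms $j_1<j\leq j_2$ of \eqref{mu}. It gives $\mu_n-\mu_{n-1}\geq\frac12v^2\Gamma_n^\omega(\eta/n)$ for large $n$, contrary to Lemma \ref{Lem_gain}.

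Hence $\mu=R$. The assertion follows from $R-\mu_n\geq\frac{j+1}{n+1}(R-W_n(j))$.
\proofend

\noindent{\bf Proof of Theorem \ref{Thm_hom}.}
We work with $M=A^h$. Put $R:=\esssup\xi_1-\essinf\xi_1$.

(i). Integrating the gradient along the segment from a constant vector to $y$ gives $|M_n(y)-\overline y|\leq\osc(y)\,\delta_n(\osc(y))$. By \eqref{gaps} and Lemma \ref{Lem_global},
\begin{equation}\label{Dbound}
 |D_{k+1}|\leq\frac Ck\,\delta_{k+1}(Rb_k(R)),
\end{equation}
and the right side is summable. Hence $\EE X_n$ converges to some $\theta$. Since $b_n(R)\leq C/n$, Theorem \ref{Thm_tools}(b) gives $\PP(|X_n-\EE X_n|>t)\leq2\ee^{-cnt^2}$. It follows that $\DD^2(X_n)\leq C/n$ and, by the Borel--Cantelli lemma, that $X_n\as\theta$.

Since $a_n(R)\geq\kappa/n$, we have $X_n-\essinf\xi_1\geq\frac\kappa n\sum_{i=1}^n(\xi_i-\essinf\xi_1)$. So $\theta>\essinf\xi_1$, and similarly $\theta<\esssup\xi_1$. Finally, $x\mapsto\EE M_n(x,\xi_2,\ldots,\xi_n)$ has slope at least $\kappa/n$ on $[\essinf\xi_1,\esssup\xi_1]$. By Theorem \ref{Thm_tools}(d),
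\[
 \DD^2(X_n)\geq n\DD^2\big(\EE(X_n\mid\xi_1)\big)\geq\kappa^2\DD^2(\xi_1)/n.
\]

(ii). Let $b<\esssup\xi_1$. Almost surely, for all large $n$, at least $\frac n2\PP(\xi_1\geq b)$ of the first $n$ observations are at least $b$. For these $n$ and any profile,
\begin{equation}\label{sample}
 X_n\geq b-p+W_n(\lfloor n/p\rfloor,p)\qquad\text{for all \ }p\geq\max\big(R,\,2/\PP(\xi_1\geq b)\big).
\end{equation}
Apply Lemma \ref{Lem_collapse} with $N=1$ and with both lengths equal to $p$. We get $\liminf_nX_n\geq b$ a.s., which proves (ii).

(iii). The space of profiles with $|h|\leq\omega$ is complete. For each $n$ and $x$, the map $h\mapsto A_n^h(x)$ is continuous on it. This follows by induction on $n$. Indeed, all our means are $1$-Lipschitz in the maximum norm, so each $\beta_n^k(x)$ is continuous in $h$. Its smallest and largest coordinates enclose $A_n^h(x)$ and tend to it.

For $p\in\NN$, let $G_p$ be the set of those $h$ for which $W_n(\lfloor n/p\rfloor,p)>p-1/p$ for some $n\geq p$. This set is open. To show that it is dense, fix $h$ and $r>0$, and put
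\[
 h_\eps:=\operatorname{sgn}(h)\,(|h|-\omega(r))^++\min(\omega,\eps),\qquad0\leq\eps\leq\omega(r).
\]
Here $\omega(r)>0$, because $J(\omega)=\infty$. We have $|h_\eps|\leq\omega$ and $|h_\eps-h|\leq2\omega(r)$.

The function $|h_0|$ is bounded by the modulus $(\omega-\omega(r))^+$, which vanishes near $0$. By Lemma \ref{Lem_global}, there is $N$ such that all increments of $W_N(\cdot,p)$ are smaller than $r$ for the profile $h_0$. By continuity, the same holds for $h_\eps$ with small $\eps>0$. On $[0,r]$ we have $h_\eps=\min(\omega,\eps)$, and $J(\min(\omega,\eps))=\infty$. Lemma \ref{Lem_collapse} gives $h_\eps\in G_p$. Letting $r\downarrow0$ proves density.

By Baire's theorem, $G:=\bigcap_p(G_p\cap(-G_p))$ is a dense $G_\delta$ set. For $h\in G$, letting $p\to\infty$ in \eqref{sample} gives $\limsup_nX_n=\esssup\xi_1$ a.s. The lower limit follows from $A_n^{-h}(x)=-A_n^h(-x)$.
\proofend

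\noindent{\bf Proof of Theorem \ref{Thm_gen}.}
Replacing $\ell(t)$ by $\int_1^\ee\ell((t+t_0)s)\,\dd s/s$ with a large $t_0$ changes it only by a bounded factor. So we may assume that $\ell$ is $C^1$, that $0\leq t\ell'(t)/\ell(t)\leq1/4$, and that $t\ell'(t)/\ell(t)\to0$ as $t\to\infty$. The function $w(t):=t\ell(1/t)$, $w(0):=0$, then satisfies
\[
 s^{3/4}w(t)\leq w(st)\leq sw(t),\qquad s\geq1.
\]
For $B\geq2$, consider the modulus $\omega^B:=\min(Bw,1-1/B)$ and the mean $A^B:=A^{\omega^B}$. For this modulus,
\[
 \Omega(r)\leq Bw(r)\sum_mf(m)m^{-7/4}<\infty.
\]
For fixed $B$ and $R$, Lemmas \ref{Lem_local} and \ref{Lem_global} therefore give, for the mean $A^B$,
\begin{equation}\label{major}
 na_n(R)\geq\kappa,\qquad\delta_n(r)\leq Cw(r)\quad(0\leq r\leq R).
\end{equation}

(i). Let $R$ be the length of $I$. We use the entropy method with an exponent that grows with $n$. The idea of a growing exponent is taken from Gross's proof of hypercontractivity \cite{Gro}.

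Step 1: a deterministic bound. With $d=|x-y|$, the ratio $|2M(x,y)-x-y|/d$ is at most $Cw(d)$. It is smaller than $1$ and tends to $0$ at the diagonal, so it is also at most some $q<1$. Fix $s\in(0,1-q)$. For large $B$,
\[
 \frac1d\int_0^d\omega^B(t)\,\dd t\geq(1-s)\min\big(Bsw(d),1-1/B\big)\geq\min(Cw(d),q).
\]
Fix such a $B$. Then $A^B$ dominates both $M$ and the reflected mean $-M(-x,-y)$.

Let $y\in I^n$, $t\in I$ and $u_i:=y_i-t$. The path $z_i(s):=t+\max(-s,\min(u_i,s))$, $s\geq0$, leads from a constant vector to $y$, and $\osc(z(s))\leq\min(2s,R)$. Hence
\[
 A_n^B(y)-\overline y=\frac1n\sum_{i=1}^n\operatorname{sgn}(u_i)\int_0^{|u_i|}\big(n\,\partial_iA_n^B(z(s))-1\big)\,\dd s.
\]
By \eqref{major},
\begin{equation}\label{psi}
 M_n(y)-\overline y\leq\frac1n\sum_{i=1}^n\psi(u_i),\qquad
 \psi(u):=\begin{cases}C|u|w(|u|),&u\geq0,\\ |u|\min\big(Cw(|u|),1-\kappa\big),&u<0.\end{cases}
\end{equation}

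Put $\Phi(v):=\ee^v-1-v$. We claim that there is $C_1\geq1$ such that
\begin{equation}\label{psiPhi}
 \psi(u)\leq\Big(1-\frac\kappa2\Big)\frac{\Phi(\lambda u)}\lambda+Cn^{-7/4}
 \qquad\text{for \ }|u|\leq R,\ \lambda\geq C_1\ell(n).
\end{equation}
There are three cases. If $|u|\leq1/n$, then $\psi(u)\leq Cn^{-2}\ell(n)\leq Cn^{-7/4}$. If $\lambda u\leq-2/\kappa$, then $\Phi(\lambda u)\geq(1-\kappa/2)\lambda|u|$, and we use $(1-\kappa/2)^2\geq1-\kappa$. In the remaining case, $\psi(u)\leq C\ell(n)u^2$ and $\Phi(\lambda u)\geq\frac12\ee^{-2/\kappa}\lambda^2u^2$, so a large $C_1$ works.

Step 2: an entropy inequality. For $\lambda>0$, put
\[
 U_n(\lambda):=\frac1\lambda\ln\EE\ee^{\lambda X_n},\qquad
 Z_n(\lambda):=\ee^{\lambda(X_n-U_n(\lambda))},\qquad
 \cE_n(\lambda):=\EE\big(Z_n(\lambda)\ln Z_n(\lambda)\big).
\]
Then $\cE_n(\lambda)=\lambda^2U_n'(\lambda)$ and $0\leq\cE_n(\lambda)\leq\lambda R$. Also, $\cE_n'(\lambda)/\lambda$ is the variance of $X_n$ under the density $Z_n(\lambda)$, so it lies in $[0,R^2]$.

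Apply \eqref{psi} and \eqref{psiPhi} with $y=Y_n$ and $t=X_n$. By \eqref{inv}, the left side of \eqref{psi} equals $-\overline u$. Therefore
\[
 \frac1n\sum_{i=1}^n\ee^{\lambda u_i}=1+\lambda\overline u+\frac1n\sum_{i=1}^n\Phi(\lambda u_i)
 \geq1+\frac\kappa{2n}\sum_{i=1}^n\Phi(\lambda u_i)-C\lambda n^{-7/4}.
\]
Multiply by $Z_n(\lambda)$ and take expectations. Theorem \ref{Thm_tools}(c) gives
\[
 \ee^{\lambda(U_{n-1}(\lambda)-U_n(\lambda))}\geq1+\frac\kappa{2n}\cE_n(\lambda)-C\lambda n^{-7/4}.
\]
For $a,b\in[0,1/2]$ we have $\ln(1+a-b)\geq a/2-2b$. Put $\eps:=\kappa/8$. For large $n$ and $C_1\ell(n)\leq\lambda\leq\sqrt n$, we obtain
\[
 U_n(\lambda)\leq U_{n-1}(\lambda)-\frac{2\eps}{n\lambda}\cE_n(\lambda)+Cn^{-7/4}.
\]

Call a sequence $(\lambda_n)_{n\geq m}$ slow if $C_1\ell(n)\leq\lambda_n\leq\sqrt n$ and $\lambda_n\leq\lambda_{n+1}\leq(1+\eps/n)\lambda_n$. For a slow sequence,
\begin{equation}\label{shift}
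\begin{split}
 0\leq U_n(\lambda_{n+1})-U_n(\lambda_n)
 &\leq\Big(\cE_n(\lambda_n)+R^2\lambda_{n+1}(\lambda_{n+1}-\lambda_n)\Big)\Big(\frac1{\lambda_n}-\frac1{\lambda_{n+1}}\Big)\\
 &\leq\frac\eps{n\lambda_n}\cE_n(\lambda_n)+R^2n^{-3/2}.
\end{split}
\end{equation}
Hence, for all large $m$, every slow sequence satisfies
\begin{equation}\label{mono}
 U_n(\lambda_{n+1})\leq U_{n-1}(\lambda_n)-\frac\eps{n\lambda_n}\cE_n(\lambda_n)+Cn^{-3/2},\qquad n\geq m,
\end{equation}
with $C$ independent of the sequence and of $m$. The reflected mean gives the same inequalities for $-X_n$. We mark the quantities belonging to $\pm X_n$ by the superscript $\pm$.

Step 3: convergence. The sequence $\lambda_n:=C_1\ell(n)$ is slow from some index on. By \eqref{mono}, the bounded sequences $U_n^\pm(\lambda_{n+1})$ have limits $\theta^\pm$, and
\[
 \sum_n\frac{\cE_n^+(\lambda_n)+\cE_n^-(\lambda_n)}{n\ell(n)}<\infty.
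\]
By \eqref{shift}, also $U_n^\pm(\lambda_n)\to\theta^\pm$. Since $\sum_n1/(n\ell(n))=\infty$, both entropies tend to $0$ along a common subsequence. Along it, $Z_n^\pm(\lambda_n)\stoch1$, by Pinsker's inequality $\EE|Z-1|\leq(2\EE(Z\ln Z))^{1/2}$ for probability densities $Z$. The product of these two densities is the constant $\exp(-\lambda_n(U_n^+(\lambda_n)+U_n^-(\lambda_n)))$, and $\lambda_n\geq1$. Consequently $\theta^++\theta^-=0$. Put $\theta:=\theta^+$.

For large $m$, the sequence $(\lambda_m(n/m)^\eps)_{n\geq m}$ is also slow. Sum \eqref{mono} for this sequence and apply Markov's inequality. For $n\geq m$ and $t>0$, we get
\begin{equation}\label{tail}
 \PP\big(\pm X_n\geq U_{m-1}^\pm(\lambda_m)+Cm^{-1/2}+t\big)\leq\exp\big(-t(n/m)^\eps\big).
\end{equation}
By the Borel--Cantelli lemma, $\limsup_n(\pm X_n)\leq U_{m-1}^\pm(\lambda_m)+Cm^{-1/2}$ a.s. Letting $m\to\infty$ gives $X_n\as\theta$.

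(ii). Let $\chi:\RR\to[-1,1]$ be smooth, odd and nondecreasing, with $\chi=1$ on $[1,\infty)$. The parameter $B$ will be chosen later. With $F(t)=\int_0^t\omega^B(s)\,\dd s$, define $M(x,x):=x$ and
\[
 M(x,y):=\frac{x+y}2+\frac12\,\chi\Big(\frac{x+y}{|x-y|}\Big)F(|x-y|),\qquad x\ne y.
\]
For $d:=x-y>0$ and $s:=(x+y)/d$, the two partial derivatives are
\[
 \frac12\Big(1\pm\chi(s)\omega^B(d)+\chi'(s)(1\mp s)\frac{F(d)}d\Big).
\]
They are positive, because $\chi'$ vanishes outside $[-1,1]$, and they tend uniformly to $1/2$ as $d\downarrow0$. So $M$ is an admissible $C^1$ mean satisfying \eqref{cond}. It is odd, and it equals $A^B$ on $[0,1]^2$.

Let $V_n(z)$ be the value of $M_n$ at a vector of signs with sum $z$. Below, $z$ always has the parity of $n$. By oddness and monotonicity, $V_n(z)\geq0$ for $z\geq0$. For $0<z<n$, equation \eqref{inv} therefore gives
\begin{equation}\label{V}
 V_n(z)=A_n^B\big(\underbrace{V_{n-1}(z-1),\ldots,V_{n-1}(z-1)}_{(n+z)/2},\,
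 \underbrace{V_{n-1}(z+1),\ldots,V_{n-1}(z+1)}_{(n-z)/2}\big).
\end{equation}

We construct an approximate subsolution of \eqref{V}. Put
\[
 p_j:=\frac\gamma{(j+32)\ell(j+32)},\qquad v(z):=\sum_{j=1}^zp_j,\qquad e_n:=\frac2{n\ell(\sqrt n)},
\]
where $\gamma\in(0,1]$ is so small that $v\leq1/2$. By the integral test, $\sum_ne_n<\infty$. Let $Q$ be the right side of \eqref{V} with $v$ in place of $V_{n-1}$, and put $t:=z+32$. We have $1\geq p_{z+1}/p_z\geq(1+1/t)^{-5/4}\geq1-2/t$. Hence \eqref{pair} gives
\[
 Q\geq v(z)-p_z\Big(\frac1t+\frac tn\Big)+\frac{n^2-z^2}{4n(n-1)}F(p_z).
\]
If $t>\sqrt n$, the subtracted term is at most $2tp_z/n\leq e_n$. If $t\leq\sqrt n$, it is at most $2p_z/t$, while the last term is at least $\frac18p_z\,\omega^B(p_z/2)$. For $B\geq32/\gamma$,
\[
 \omega^B(p_z/2)\geq\min\Big(\frac{Bp_z\ell(t)}2,\frac12\Big)\geq\frac{16}t.
\]
Thus $Q\geq v(z)-e_n$ in both cases.

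Choose $n_0$ with $\sum_{n>n_0}e_n\leq p_1/2$. This choice does not depend on $B$. For each fixed $n$, we have $A_n^B\to\max$ uniformly on $[0,1]^n$ as $B\to\infty$. This is clear for $n=2$. If $n\geq3$ and $A_{n-1}^B\geq\max-\eta$, then at least two coordinates of $\beta_n(x)$, formed with $A^B_{n-1}$, are at least $\max(x)-\eta$. So all coordinates of $\beta_n^2(x)$ are at least $\max(x)-2\eta$, and $A_n^B\geq\max-2\eta$.

By \eqref{V}, $V_n(n)=1$ and induction, $V_n(z)\to1$ as $B\to\infty$ for fixed $n$ and $z>0$. Fix $B\geq32/\gamma$ such that $V_{n_0}(z)\geq v(z)$ for all $z\geq0$. Since $A_n^B$ is monotone and translative, another induction gives
\[
 V_n(z)\geq v(z)-\sum_{n_0<k\leq n}e_k,\qquad n\geq n_0,\ 0\leq z\leq n.
\]
The cases $z=0$ and $z=n$ are immediate at each step. Hence $V_n(z)\geq p_1/2$ for $z>0$, and oddness gives the bound for $z<0$. For symmetric random signs, each sign of the sum has probability tending to $1/2$. This proves the last assertion.
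\proofend

\noindent{\bf Proof of Theorem \ref{Thm_CLT}.}
By Lemma \ref{Lem_lin} and the classical central limit theorem, \eqref{clt} follows once we know that, for some $\alpha>1/2$,
\begin{equation}\label{needed}
 \DD^2(X_n)\leq\frac Cn,\qquad\sum_{k>n}\EE|D_k|\leq Cn^{-\alpha},\qquad n\in\NN.
\end{equation}

Case (i). We keep the notation of the preceding proof, where now $\lambda_n=\lambda:=C_1$ is constant. Put $s_n:=\DD^2(X_n)$ and $G_n:=U_n^+(\lambda)+U_n^-(\lambda)\geq0$. For $0<t\leq\lambda$, the densities $Z_n^\pm(t)$ lie between $\ee^{-\lambda R}$ and $\ee^{\lambda R}$. So $ct^2s_n\leq\cE_n^\pm(t)\leq Ct^2s_n$, and
\[
 G_n=\int_0^\lambda\frac{\cE_n^+(t)+\cE_n^-(t)}{t^2}\,\dd t\leq Cs_n.
\]
Now \eqref{mono} gives $(1+c/n)G_n\leq G_{n-1}+Cn^{-3/2}$. Hence $G_n$ decays at least like a negative power of $n$.

Summing \eqref{mono} gives $\mp\theta\leq U_{m-1}^\mp(\lambda)+Cm^{-1/2}$, that is, $U_{m-1}^\pm(\lambda)\leq\pm\theta+G_{m-1}+Cm^{-1/2}$. Use \eqref{tail} with $m=\lceil\sqrt n\,\rceil$ and $t=n^{-\eps/4}$. For some $\eta\in(0,1)$, we obtain
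\begin{equation}\label{conc}
 \PP(|X_n-\theta|>n^{-\eta})\leq Cn^{-4},\qquad|\EE X_n-\theta|\leq Cn^{-\eta}.
\end{equation}

Put $v_n:=\EE(X_{n-1}-X_n)^2$. Theorem \ref{Thm_tools}(a) gives $s_n\leq nv_n$. By \eqref{psi} and its reflected version, $\EE|D_n|\leq Cv_n$. Together with \eqref{conc}, this yields
\[
 (\EE D_n)^2\leq Cn^{-\eta}v_n,\qquad|\cov(X_n,D_n)|\leq Cn^{-\eta}v_n+Cn^{-4}.
\]
By symmetry, $\cov(X_n,X_{n-1}-X_n)=-\cov(X_n,D_n)$. Therefore
\begin{equation}\label{var}
 s_{n-1}=s_n+v_n-(\EE D_n)^2-2\cov(X_n,D_n)\geq s_n+(1-Cn^{-\eta})v_n-Cn^{-4}.
\end{equation}
Inserting $v_n\geq s_n/n$, we get
\[
 (n+1)s_n\leq(1+Cn^{-1-\eta})(ns_{n-1}+Cn^{-3})
\]
for large $n$. So $s_n\leq C/n$. Summing \eqref{var} then gives $\sum_{k>n}v_k\leq C/n$. This proves \eqref{needed} with $\alpha=1$.

Case (ii). We work with $M=A^h$ and $\omega(t):=\max_{[0,t]}|h|$. Then $\omega(t)\leq Ct^\alpha$, and so
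\[
 \Omega(r)\leq Cr^\alpha\sum_mf(m)m^{-1-\alpha}\leq Cr^\alpha.
\]
Lemmas \ref{Lem_local} and \ref{Lem_global} and \eqref{Dbound} give $|D_n|\leq Cn^{-1-\alpha}$. Together with Theorem \ref{Thm_hom}(i), this proves \eqref{needed}. The functions $\varphi_m$ of Lemma \ref{Lem_lin} satisfy $|\varphi_m(\xi_1)-\varphi_m(\xi_2)|\geq\kappa|\xi_1-\xi_2|$ a.s. So does their limit $\varphi$, and hence $\sigma^2>0$.

Finally, let $h(t)=\min(\sqrt t,1/2)$. The estimates just used give $|D_n|\leq Cn^{-3/2}$ and $\DD^2(X_n)\leq C/n$. Thus $\sqrt n(X_n-\theta)$ is bounded in $L^2$, and hence uniformly integrable. By \eqref{pair} and \eqref{gaps},
\[
 \EE D_n\geq\frac12\EE F\big(\kappa|\xi_1-\xi_2|/n\big)\geq cn^{-3/2}.
\]
It follows that $\sqrt n(\EE X_n-\theta)=-\sqrt n\sum_{k>n}\EE D_k\leq-c$. So every limit law of $\sqrt n(X_n-\theta)$ has negative expectation.
\proofend

\appendix

\vspace*{5mm}

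\noindent{\bf\Large Appendices}

\section{Factorizations and probabilistic inequalities}\label{App_tools}

The following formula is due to Oppenheim \cite{Opp}, and it was rediscovered by Szekeres and Tur\'an \cite{SzeTur}.

\begin{Thm}\label{Thm_Opp}
If $f(m)$ is the number of unordered factorizations of $m$ into integers greater than $1$, then
\[
 \sum_{m\leq x}f(m)\sim\frac{x\,\ee^{2\sqrt{\ln x}}}{2\sqrt\pi\,(\ln x)^{3/4}}\qquad\text{as \ }x\to\infty.
\]
\end{Thm}

Parts (a)--(c) below are the Efron--Stein inequality, the bounded differences inequality and a modified logarithmic Sobolev inequality, see \cite[Theorems 3.1, 6.2 and 6.6]{BLM}. Part (d) is Hoeffding's decomposition \cite[Section 11.4]{Vaa}. Part (e) is the Marcinkiewicz--Zygmund inequality \cite[Section 10.3]{ChoTei}.

\begin{Thm}\label{Thm_tools}
Let $\xi_1,\ldots,\xi_n$ be i.i.d., and let $X$ be a bounded measurable function of them. For each $i$, let $Y_i$ be a bounded measurable function of $(\xi_j)_{j\ne i}$.
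\begin{itemize}
\item[(a)] $\DD^2(X)\leq\sum_i\EE(X-Y_i)^2$.
\item[(b)] If changing one variable changes $X$ by at most $b$, then $\PP(|X-\EE X|>t)\leq2\exp(-2t^2/(nb^2))$ for $t>0$.
\item[(c)] If $\lambda\in\RR$, $Z=\ee^{\lambda X}/\EE\ee^{\lambda X}$ and $\Phi(v)=\ee^v-1-v$, then
$\EE(Z\ln Z)\leq\sum_i\EE\big(Z\,\Phi(\lambda(Y_i-X))\big)$.
\item[(d)] If $X$ is symmetric, then $X-\EE X=\sum_Sg_{|S|}((\xi_i)_{i\in S})$, where $S$ runs over the nonempty subsets of $\{1,\ldots,n\}$. Each $g_r$ is symmetric and has mean zero in each variable separately, so the terms are orthogonal. Moreover, $g_1(\xi_1)=\EE(X\mid\xi_1)-\EE X$.
\item[(e)] If $\EE g(\xi_1)=0$, then $\EE|\sum_ig(\xi_i)|$ and $\EE\big((\sum_ig(\xi_i)^2)^{1/2}\big)$ are comparable up to absolute constants.
\end{itemize}
\end{Thm}

\section{A criterion for asymptotic linearity}\label{App_lin}

The next lemma applies the classical projection method for $U$-statistics with a kernel of growing order. The errors $D_k$ need to be controlled only in $L^1$.

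\begin{Lem}\label{Lem_lin}
Suppose that \eqref{needed} holds with $\alpha>1/2$. Then $\theta:=\lim_n\EE X_n$ exists, and the functions
\[
 \varphi_m(x):=m\big(\EE M_m(x,\xi_2,\ldots,\xi_m)-\EE X_m\big)
\]
converge in $L^1$ of the law of $\xi_1$ to a centered, square integrable function $\varphi$. Moreover,
\[
 \sqrt n\,\EE\Big|X_n-\theta-\frac1n\sum_{i=1}^n\varphi(\xi_i)\Big|\to0.
\]
\end{Lem}

\noindent{\bf Proof.}
Since $\EE D_k=\EE X_k-\EE X_{k-1}$, the limit $\theta$ exists and $|\EE X_m-\theta|\leq Cm^{-\alpha}$. For $m\leq n$, let $X_{n,m}$ be the average of $M_m$ over all subsamples of size $m$ of $\xi_1,\ldots,\xi_n$. Then $X_{n,k}-X_{n,k-1}$ is an average of copies of $D_k$. Hence $\EE|X_n-X_{n,m}|\leq Cm^{-\alpha}$.

Average the Hoeffding decomposition of $X_m$ over the subsamples. The part of order $1$ becomes $\frac1n\sum_{i\leq n}\varphi_m(\xi_i)$. The variance of the part of order $r\geq2$ is multiplied by $\binom mr/\binom nr\leq(m/n)^2$. As $\DD^2(X_m)\leq C/m$, we get
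\begin{equation}\label{proj}
 \sqrt n\,\EE\Big|X_n-\theta-\frac1n\sum_{i=1}^n\varphi_m(\xi_i)\Big|
 \leq C\big(\sqrt n\,m^{-\alpha}+\sqrt{m/n}\,\big).
\end{equation}

Consider the norms $\|g\|_{(n)}:=\EE\big((\frac1n\sum_{i\leq n}g(\xi_i)^2)^{1/2}\big)$. They are nondecreasing in $n$, because an average is the average of its leave-one-out averages and the square root is concave. Also, $\|g\|_{L^1}\leq\|g\|_{(n)}\leq\sqrt n\,\|g\|_{L^1}$. Fix $\nu\in(1,2\alpha)$, and put
\[
 n_m:=\lceil(2m)^\nu\rceil,\qquad\eta:=\min\big(\alpha-\nu/2,\,(\nu-1)/2\big)>0.
\]
Let $m\leq m'\leq2m$. Apply \eqref{proj} with $n=n_m$ to both $m$ and $m'$. Theorem \ref{Thm_tools}(e) then gives $\|\varphi_m-\varphi_{m'}\|_{(n_m)}\leq Cm^{-\eta}$.

Summing over dyadic blocks, we see that $\varphi_m$ converges in $L^1$ to a centered function $\varphi$, and that
\[
 \|\varphi_m-\varphi\|_{(n)}\leq Cm^{-\eta},\qquad n\leq n_m.
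\]
By Theorem \ref{Thm_tools}(d), $\EE\varphi_m(\xi_1)^2\leq m\DD^2(X_m)\leq C$. So $\varphi$ is square integrable, by Fatou's lemma. Finally, take $m=\lceil n^{1/\nu}\rceil$ in \eqref{proj}, and replace $\varphi_m$ by $\varphi$ using Theorem \ref{Thm_tools}(e). The total error is $O(m^{-\eta})$, which tends to $0$.
\proofend

\end{document}
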